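# Vectorial functionals for which $C_0^1$ minimizers are also $W_0^{1,p}$ minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $u_0$ be a $C^1$ map, with zero boundary values on a $C^{1,\mathrm{Dini}}$ domain, which locally minimizes $\int G(x,u,\nabla u)-F(x,u)$ in the $C^1_0$ topology. We assume that $G$ is coercive, has $p$-growth and is Dini continuous in $x$, and that $G$ and $F$ are Hölder continuous in $u$. Along $u_0$, the integrand is either strongly quasiconvex and $C^2$ in the gradient, with Dini continuous first derivative, or has a convex degeneracy of $p$-Laplace type. We prove that $u_0$ is a local minimizer in $L^\infty$. Under a lower bound of critical growth it is also a local minimizer in $W_0^{1,p}$. Nothing is assumed about the second variation. The Dini condition is optimal: for each modulus of continuity that violates it, the conclusion fails for a scalar functional with linear principal operator.

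## 1 Introduction

A small ball of $W_0^{1,p}$ contains tall, narrow bumps that no small ball of $C_0^1$ contains, and a functional may detect them. For instance, let $q>p$. By the Poincaré inequality, $0$ is a $C_0^1$ local minimizer of $\int_\Omega \frac1p|\nabla u|^p-|u|^q$. But if $0\ne\phi\in C_c^\infty(B_1)$ and $K$ is large, the functions
$$K\rho^{-p/(q-p)}\phi\big((x-x_0)/\rho\big)\tag{1.1}$$
have negative energy. As $\rho\to0$ they tend to zero in $L^m$ for $m<n(q-p)/p$. They also tend to zero in $W_0^{1,p}$ if $p<n$ and $q>p^*=np/(n-p)$.

Brezis and Nirenberg [5] proved that $C_0^1$ local minimizers of $\int\frac12|\nabla u|^2-F(x,u)$ are $H_0^1$ local minimizers when $F$ has at most critical growth. Li and Xuan [22] considered divergence form operators with smooth coefficients and the $p$-Laplacian. For the $p$-Laplacian see also [14, 6], for exponential growth when $p=n$ see [16], and for nonhomogeneous operators see [15]. These results are scalar and convex in the gradient, and they rest on global $C^{1,\alpha}$ estimates. Such estimates are false for systems, even uniformly convex ones [23]. Taheri [24] obtained local minimality in Lebesgue norms for vector-valued perturbations of the Dirichlet integral.

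For general vectorial integrands, the closest result is due to Grabovsky and Mengesha [18]; see also [7, 8]. Under strong quasiconvexity, a $C^1$ extremal with *uniformly positive second variation* is an $L^\infty$ local minimizer. That hypothesis excludes degenerate minima, which the Brezis–Nirenberg theorem allows.

Here we prove the Brezis–Nirenberg theorem for
$$\Phi(u)=\int_\Omega \big[G(x,u,\nabla u)-F(x,u)\big]\,dx,\qquad u:\Omega\to\mathbb R^N,$$
under the hypotheses summarized in the abstract and stated in Section 2. Thus the theorem extends to systems, to nonconvex integrands, to principal parts depending on $u$, and to Dini coefficients. It also holds in the Lebesgue norm that (1.1) shows to be optimal. Section 3 proves that the Dini condition on the modulus of continuity cannot be weakened. Section 4 treats $p$-Laplace systems, and double phase integrands with any gap between the exponents.

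We always assume $u_0\in C^1$. This is automatic in the two situations of [22], by the regularity results used there, so both of its local minimality theorems are included. For systems, Lipschitz regularity of $u_0$ would not be enough [21]. Our theorem does not contain [18, 7, 8], which allow free boundary values and weaker continuity and coercivity assumptions.

The proof combines penalization with $\varepsilon$-regularity, as is done for perimeters in [9, 3]. The blow-up argument follows Evans [13]. The use of quasiconvexity at a single matrix goes back to [2], and the alternative between degenerate and nondegenerate slopes to [12]. The additional point here is that a penalty of size $k$ controls the minimizers at all scales above $1/k$, while regularity theory controls them below that scale.

We now fix notation and state three auxiliary lemmas. Throughout, $n\ge2$, $N\ge1$ and $1<p<\infty$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. It is *Dini* if $\int_0^1\omega(t)\,dt/t<\infty$. The domain $\Omega\subset\mathbb R^n$ is bounded and locally lies above the graph of a function with Dini continuous gradient. The space $C_0^1$ consists of the maps in $C^1(\overline\Omega;\mathbb R^N)$ that vanish on $\partial\Omega$.

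We write $\langle g\rangle_D$ for the mean of $g$ over $D$, and $\simeq$ for two-sided bounds with positive constants. A *gauge* is a convex function $Y:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, with
$$Y(2t)\le CY(t),\qquad Y(t)=o(t)\ \text{ as }t\to0,\qquad Y(t)\simeq t^p\ \text{ for }t\ge1 .$$
We abbreviate $Y(|\xi|)$ to $Y(\xi)$. The basic example is $V(t)=(1+t^2)^{p/2}-1$.

Let $R:\mathbb R^{N\times n}\to\mathbb R$ be continuous, and suppose that for some $K\ge1$
$$|R(\xi)|\le KY(\xi),\qquad \int_{B_1}Y(\nabla\phi)\le K\int_{B_1}R(\nabla\phi)\quad\text{for all }\phi\in W_0^{1,p}(B_1).\tag{1.2}$$

**Lemma 1.1.** *There are $\eta_0,C>0$, depending only on $n,N,K,Y$, with the following property. Let $z\in W^{1,p}(B_1)$ and $\mu,\beta\ge0$. Suppose that for all $t\le1$ and all $\chi\in C_c^\infty(B_t)$ with $0\le\chi\le1$,*
$$\int_{B_t}\big[R(\nabla z)+\mu\chi|z|\big]\le\int_{B_t}R\big(\nabla z-\nabla(\chi z)\big)+\eta_0\int_{B_t}\big[Y(\nabla z)+Y(\nabla(\chi z))\big]+\beta .$$
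*Then*
$$\int_{B_{1/2}}\big[Y(\nabla z)+\mu|z|\big]\le C\,Y\big(\|z\|_{L^1(B_1)}\big)+C\beta .$$

Let $D_r(y)$ denote either the ball $B_r(y)$ or one of its halves, and let $D_r=D_r(0)$. On a half-ball, a map is *admissible* if it vanishes on the flat part of the boundary. On a ball, every map is admissible. An admissible $z\in W^{1,p}(D_1)$ is an *$(\eta,\beta)$-minimizer* of $R$ if, for all $t\le1$ and $\phi\in W_0^{1,p}(D_t)$,
$$\int_{D_t}R(\nabla z)\le\int_{D_t}R(\nabla z+\nabla\phi)+\eta\int_{D_t}\big[Y(\nabla z)+Y(\nabla\phi)\big]+\beta .$$
If $\eta\le\eta_0$, Lemma 1.1 applies with $\mu=0$ to $z$ extended by zero.

**Lemma 1.2.** *Assume that (1.2) holds with $Y=V$, that $R$ is $C^2$ near $0$, and that*
$$|R(\xi)-R(\xi')|\le K(1+|\xi|+|\xi'|)^{p-1}|\xi-\xi'| .\tag{1.3}$$
*There are $\tau,\eta_1\in(0,1/4)$ and $C$ with the following property. Let $0<\lambda\le\eta_1$, and let $z$ be an $(\eta_1,\eta_1\lambda^2)$-minimizer with $\langle|z|\rangle_{D_1}\le\lambda$. Then some admissible affine map $b$ satisfies*
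$$|\nabla b|\le C\lambda,\qquad \tau^{-1}\langle|z-b|\rangle_{D_\tau}\le\lambda/2 .$$

Both lemmas are proved in Section 5. The next one uses Hedberg's method [19].

**Lemma 1.3.** *Fix $t_0,M,b>0$ and $m\ge1$. For $w\in W_0^{1,p}(\Omega)$ put $h=(|\nabla w|-M)_+$ and $S=\{|w|>t_0\}$.*

*(a) If $\|w\|_m$ is small enough, then $\int_S|w|^{p+pm/n}\le C\|w\|_m^{pm/n}\|h\|_p^p$.*

*(b) If $p=n$ and $\|\nabla w\|_n$ is small enough, then $\int_S\exp(b|w|^{n/(n-1)})\le C\|h\|_n^{n+1}$.*

**Proof.** Extend $w$ by zero. Since $|\nabla w|\le M+h$, the usual potential estimate gives, for a.e. $x$ and all $\rho>0$,
$$|w(x)|\le C\rho^{-n/m}\|w\|_m+CM\rho+C\int_{B_\rho(x)}\frac{h(y)}{|x-y|^{n-1}}\,dy .$$
The last term is at most $C\rho\,\mathcal Mh(x)$, where $\mathcal M$ is the maximal operator.

For $x\in S$ take $\rho=C'(\|w\|_m/|w(x)|)^{m/n}$ with $C'$ large. When $\|w\|_m$ is small, each of the first two terms is at most $|w(x)|/3$. Hence $|w|^{1+m/n}\le C\|w\|_m^{m/n}\mathcal Mh$ on $S$, and the maximal theorem gives (a).

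For (b), take $m=1$ and a fixed small $\rho$. The last term is then at least $t_0/2$ on $S$. Young's convolution inequality gives $|S|\le C\|h\|_n^{2n+2}$. Now apply the Cauchy–Schwarz inequality and Trudinger's inequality. □

## 2 Quasiconvex functionals

Let $G$ be continuous on $\overline\Omega\times\mathbb R^N\times\mathbb R^{N\times n}$, and let $F$ be a Carathéodory function. Fix $u_0\in C_0^1$ and put $\mathcal T=\{(x,v):x\in\overline\Omega,\ |v-u_0(x)|\le1\}$.

**(H1)** There are $\nu,L>0$, $\alpha\in(0,1]$ and a Dini modulus $\omega$ such that, for arguments in $\mathcal T$ and all $\xi$,
$$\nu|\xi|^p-L\le G(x,v,\xi)\le L(1+|\xi|^p),$$
$$|G(x,v,\xi)-G(x',v',\xi)|\le L\big(\omega(|x-x'|)+|v-v'|^\alpha\big)(1+|\xi|^p),$$
$$|F(x,v)|\le L,\qquad |F(x,v)-F(x,v')|\le L|v-v'|^\alpha .$$

Let $x_0\in\overline\Omega$ and $v_0=u_0(x_0)$. A matrix $A$ is *elliptic at $x_0$* if the following two conditions hold.

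* **(E1)** In a neighborhood of $(x_0,v_0,A)$, the derivatives $G_\xi,G_{\xi\xi}$ exist and are continuous, and $|G_\xi(x,v,\xi)-G_\xi(x',v',\xi)|\le\omega(|x-x'|+|v-v'|)$ for some Dini modulus $\omega$.
* **(E2)** For some $c>0$ and all $\phi\in W_0^{1,p}(B_1)$,
$$\int_{B_1}\big[G(x_0,v_0,A+\nabla\phi)-G(x_0,v_0,A)\big]\ge c\int_{B_1}V(\nabla\phi).$$

We call $x_0$ a *regular degenerate point* if $\nabla u_0(x_0)=0$ and, with $W=G(x_0,v_0,\cdot)$, the following two conditions hold.

* **(D1)** $G(x,v,\cdot)$ is convex for $(x,v)$ near $(x_0,v_0)$. Moreover $W(\xi)-W(0)\simeq Y(\xi)$ for some gauge $Y$, and every small $A\ne0$ is elliptic at $x_0$.
* **(D2)** On the ball and on each half-ball $D_{1/2}$, every $W^{1,p}$-bounded set of admissible minimizers of $\int W(\nabla h)$ is precompact in $C^1(\overline{D_{1/4}})$. Minimality is meant with respect to variations in $C_c^\infty(D_{1/2})$.

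**(H2)** For every $x_0\in\overline\Omega$, either $\nabla u_0(x_0)$ is elliptic at $x_0$, or $x_0$ is a regular degenerate point.

For example, let $G=V(\xi)+g(\xi)$, where $g\in C^2$ is quasiconvex and $0\le g\le C(1+|\xi|^p)$. Then every matrix is elliptic. Degenerate examples are verified in Section 4.

**Theorem 2.1.** *Assume (H1) and (H2), and let $u_0\in C_0^1$ be a local minimizer of $\Phi$ in the $C_0^1$ topology. In each of the following cases there are $\varepsilon,\theta,M>0$ such that*
$$\Phi(u_0+w)\ge\Phi(u_0)+\theta\int_\Omega(|\nabla w|-M)_+^p\tag{2.1}$$
*for all $w\in W_0^{1,p}(\Omega;\mathbb R^N)$ of the indicated size.*

*(i) $\|w\|_\infty\le\varepsilon$.*

*(ii) $\|w\|_m\le\varepsilon$ with $m=\max\{1,n(q-p)/p\}$, provided that $G-F\ge\nu|\xi|^p-L(1+|v|^q)$ everywhere, for some $q\ge p$.*

*(iii) $\|\nabla w\|_n\le\varepsilon$, provided that $p=n$ and $G-F\ge\nu|\xi|^n-L\exp(L|v|^{n/(n-1)})$ everywhere.*

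*In particular, $u_0$ is a $W_0^{1,p}$ local minimizer if $p>n$, if $p=n$ and the bound in (iii) holds, or if $p<n$ and the bound in (ii) holds with $q\le p^*$.*

In (ii) and (iii) the value $+\infty$ is allowed for $\Phi$. The proof shows that the negative part of the integrand is integrable.

We use standard facts on the quasiconvex envelope $g^{qc}$ of a continuous function $g$ with $\frac\nu2|\xi|^p-L\le g\le L(1+|\xi|^p)$; see [10].

* It satisfies the same bounds and an estimate of the form (1.3).
* It is given by $g^{qc}(A)=\inf\{\langle g(A+\nabla\phi)\rangle_{B_1}:\phi\in W_0^{1,p}(B_1)\}$.
* Each $\phi\in W_0^{1,p}(B_1)$ is the weak limit of maps $\phi_j\in W_0^{1,p}(B_1)$ with $\int g(A+\nabla\phi_j)\to\int g^{qc}(A+\nabla\phi)$.

If $|g-\tilde g|\le\eta(1+|\xi|^p)$, then $\tilde g\le g+C\eta(g+L+1)$, and symmetrically. The formula for the envelope therefore gives
$$|g^{qc}-\tilde g^{qc}|\le C\eta(1+|\xi|^p).\tag{2.2}$$

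**Proof of Theorem 2.1. 1. The penalized problem.** Fix $M_0\ge\|\nabla u_0\|_\infty+2$, large in terms of $\nu,L,p$. Let $\pi_t$ be the nearest point projection of $\mathbb R^N$ onto $\{|v|\le t\}$. For integers $k\ge2/\nu$ set
$$t_k=k^{-1/(n+2)},\qquad T_k(x,v)=u_0(x)+\pi_{t_k}(v-u_0(x)),$$
$$G_k=G-k^{-1}(|\xi|-M_0)_+^p .$$
For $(x,v)\in\mathcal T$, let $Q_k(x,v,\cdot)$ be the quasiconvex envelope of $G_k(x,v,\cdot)$. By (H1) and (2.2), $Q_k$ is continuous. The functional
$$\Psi_k(u)=\int_\Omega\Big[Q_k\big(x,T_k(x,u),\nabla u\big)-F\big(x,T_k(x,u)\big)+k\big(|u-u_0|-k^{-2}\big)_+\Big]$$
is coercive on $W_0^{1,p}$. It is weakly lower semicontinuous by [1], because its integrand is Carathéodory, quasiconvex, bounded below and of $p$-growth. Let $u_k=u_0+w_k$ be a minimizer. From $\Psi_k(u_k)\le\Psi_k(u_0)\le C$ we get
$$\|w_k\|_1\le C/k .\tag{2.3}$$
Steps 2–7 show that
$$\|\nabla w_k\|_\infty\to0 .\tag{2.4}$$

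**2. The integrand near a point.** Fix $x_0\in\overline\Omega$. Put $v_0=u_0(x_0)$, $A_0=\nabla u_0(x_0)$ and $W=G(x_0,v_0,\cdot)^{qc}$. By (2.2),
$$|Q_k(x,v,\xi)-W(\xi)|\le o(1)(1+|\xi|^p)\quad\text{as }(x,v)\to(x_0,v_0),\ k\to\infty .\tag{2.5}$$

Let $A_*$ be elliptic at $x_0$, with $|A_*|\le M_0-1$, and set
$$R(\zeta)=W(A_*+\zeta)-G(x_0,v_0,A_*)-G_\xi(x_0,v_0,A_*)\cdot\zeta .$$
Apply (E2) to the maps $\phi_j$ above and use the convexity of $V$. This gives $\int R(\nabla\phi)\ge c\int V(\nabla\phi)$. We claim that if in addition $A\to A_*$, then uniformly in $\zeta$,
$$G_k(x,v,A+\zeta)-G(x,v,A)-G_\xi(x,v,A)\cdot\zeta\ge R(\zeta)-o(1)V(\zeta).$$

Fix a small $c_0>0$. For $|\zeta|\le c_0$, the left side is a Taylor remainder of $G$. By (E1) it differs by $o(1)|\zeta|^2$ from the remainder at $(x_0,v_0,A_*)$. The latter is at least $R(\zeta)$, because $W\le G(x_0,v_0,\cdot)$. For $|\zeta|\ge c_0$ we have $1+|\zeta|^p\le CV(\zeta)$. The claim then follows from $G_k\ge Q_k$, from (2.5), and from (1.3) for $W$.

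Integrating the claim with $\zeta=\nabla\phi$ gives
$$Q_k=G\quad\text{in a fixed neighborhood of }(x_0,v_0,A_*),\text{ for all large }k .\tag{2.6}$$
Letting $k\to\infty$, we find $W=G(x_0,v_0,\cdot)$ near $A_*$. So $R$ satisfies the hypotheses of Lemma 1.2. With (2.6) available, the same two cases, for a smaller $c_0$, yield
$$\big|Q_k(x,v,A+\zeta)-G(x,v,A)-G_\xi(x,v,A)\cdot\zeta-R(\zeta)\big|\le o(1)V(\zeta).\tag{2.7}$$

At a regular degenerate point we associate with $A_*=0$ the function $R=W-W(0)$. It satisfies (1.2) with the gauge of (D1). Property (2.6) holds here too. Indeed, an affine function supporting the convex function $G(x,v,\cdot)$ at a point $|A|\le1$ has coefficients bounded in terms of $L,p$. It lies below $G=G_k$ for $|\xi|\le M_0$. By the choice of $M_0$, it lies below $\frac\nu2|\xi|^p-L\le G_k$ for $|\xi|\ge M_0$. Hence $Q_k(x,v,A)=G(x,v,A)$.

By (H2) and compactness, there is $\sigma_0>0$ such that for large $k$,
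$$Q_k(x,v,\xi)=G(x,v,\xi)\quad\text{if }|v-u_0(x)|+|\xi-\nabla u_0(x)|\le\sigma_0 .\tag{2.8}$$

If $x_0\in\partial\Omega$, we now flatten the boundary. After a rigid motion, $x_0=0$ and $\Omega$ is locally $\{x_n>\psi(x')\}$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. The map $(x',x_n-\psi(x'))$ has Jacobian $1$. Its differential $P(x)$ is Dini continuous, and $P(0)=I$. The change of variables replaces $\xi$ by $\xi P(x)$ in the integrands.

This preserves (2.3), (E1), (2.6), the Hölder continuity in $v$, and the fact that $u_0\in C^1$. It preserves (2.5) with the same $W$, by (1.3), and hence also (2.7). These are the only properties of the variable integrands used in Steps 3–7. So we may suppose that $\Omega$ coincides with $\{x_n>0\}$ near $x_0$.

**3. Almost minimality at small scales.** A *cell* is a ball contained in $\Omega$, or an upper half-ball centered on the flat boundary. We call it a *$\delta$-cell* if
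$$D_r(y)\subset B_\delta(x_0),\qquad k\ge1/\delta,\qquad kr\le\delta .$$
For an admissible affine map $a$ with slope $A$, put
$$z(x)=r^{-1}(u_k-a)(y+rx).\tag{2.9}$$

Let $A_*$ be elliptic as in Step 2. With $\omega$ from (E1), set $\omega_k(r)=\omega(r)+r^{\alpha/2}+kr$. We claim that for each $\eta>0$ there are $\delta,C_\eta>0$ such that
$$z\text{ is an }\big(\eta,C_\eta\omega_k(r)^2\big)\text{-minimizer of }R\tag{2.10}$$
whenever $D_r(y)$ is a $\delta$-cell and $|A-A_*|\le\delta$.

Let $\phi\in W_0^{1,p}(D_t)$. Compare $u_k$ with $\tilde u=u_k+r\phi((\cdot-y)/r)$, rescale, and expand both energies by (2.7). Below, $o(1)$ refers to $\delta\to0$. There are three kinds of error.

First, the errors in (2.7) contribute at most $o(1)\int_{D_t}[V(\nabla z)+V(\nabla\phi)]$.

Second, the terms $G(x,T_k,A)$, $F(x,T_k)$ and the penalty change pointwise by at most
$$C(r|\phi|)^\alpha+kr|\phi|\le C\omega_k(r)^2+C\omega_k(r)|\phi| .$$

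Third, the linear terms give the integral of
$$G_\xi\big(x,T_k(x,\tilde u),A\big)\cdot(\nabla z+\nabla\phi)-G_\xi\big(x,T_k(x,u_k),A\big)\cdot\nabla z .$$
Since $\int\nabla\phi=0$, we may subtract from both coefficients the constant $G_\xi(y,T_k(y,\bar u),A)$, where $\bar u=\langle u_k\rangle_{D_{tr}(y)}$. Put $X=|z-\langle z\rangle_{D_t}|+|\phi|$. The maps $T_k$ are uniformly Lipschitz, and their values here are within $o(1)$ of $v_0$. By (E1) and the concavity of $\omega$, the new coefficients are bounded by
$$\min\{o(1),\,C\omega(r)(1+X)\}\le C\omega(r)+o(1)\min\{1,X\}.$$

For $Z\ge0$, $0\le\gamma\le1$ and any $\eta'>0$ we have
$$\min\{1,X\}Z\le C\big(V(X)+V(Z)\big),\qquad \gamma Z\le\eta'V(Z)+C_{\eta'}\gamma^2 .$$
The Poincaré inequality on the convex set $D_t$ gives $\int_{D_t}V(X)\le C\int_{D_t}[V(\nabla z)+V(\nabla\phi)]$. These inequalities prove (2.10).

**4. Elliptic slopes are stable.** For a cell $D_r=D_r(y)$ define
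$$E(A,D_r)=\inf\big\{|\nabla a-A|+r^{-1}\langle|u_k-a|\rangle_{D_r}:\ a\text{ admissible and affine}\big\}.$$
This quantity is $1$-Lipschitz in $A$, and $E(A,D_\rho)\le(r/\rho)^{n+1}E(A,D_r)$ for $\rho\le r$. We say that $A_*$ is *stable* if for each $\sigma>0$ there is $\delta>0$ such that, on every $\delta$-cell,
$$E(A_*,D_r)\le\delta\quad\Longrightarrow\quad E(A_*,D_\rho)\le\sigma\ \text{ for all }\rho\le r .\tag{2.11}$$

Let $A_*$ be elliptic as in Step 2. Take $\tau,\eta_1$ from Lemma 1.2, and put $K_1=(C_{\eta_1}/\eta_1)^{1/2}$, $r_j=\tau^jr$ and
$$\lambda_0=2\delta+K_1\omega_k(r),\qquad\lambda_{j+1}=\tfrac12\lambda_j+K_1\omega_k(r_{j+1}).$$
By the Dini condition and $kr\le\delta$,
$$\Lambda:=\sum_j\lambda_j\le4\delta+2K_1\sum_j\omega_k(r_j)\to0\quad\text{uniformly as }\delta\to0 .$$

Suppose that $E(A_*,D_r)\le\delta$. We construct admissible affine maps $a_j$ with
$$r_j^{-1}\langle|u_k-a_j|\rangle_{D_{r_j}}\le\lambda_j,\qquad|\nabla a_j-A_*|\le2\delta+C\sum_{i<j}\lambda_i .$$
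The definition of $E$ provides $a_0$. Given $a_j$, and for $\delta$ small, (2.10) shows that the corresponding map (2.9) is an $(\eta_1,\eta_1\lambda_j^2)$-minimizer. Lemma 1.2 then provides $a_{j+1}$. It follows that $E(A_*,D_\rho)\le C\Lambda$ for all $\rho\le r$. So $A_*$ is stable.

**5. At a regular degenerate point, $0$ is stable.** Note that $E(0,D_r)$ is the minimum of $r^{-1}\langle|u_k-a|\rangle_{D_r}$ over admissible *constants* $a$. Suppose that $E(0,D_r)\le1$ on a $\delta$-cell, and use the best constant in (2.9).

By (2.5), the bound on the lower order terms in Step 3, and $t^p\le C(1+Y(t))$, the map $z$ is an $(o(1),o(1))$-minimizer of $R=W-W(0)$. Lemma 1.1 gives $\|z\|_{W^{1,p}(D_{1/2})}\le K_2$. Let $\mathcal H$ be the set of minimizers in (D2) with norm at most $K_2$. We claim that
$$\operatorname{dist}_{L^1(D_{1/2})}(z,\mathcal H)\to0\quad\text{uniformly as }\delta\to0 .\tag{2.12}$$

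Take such maps $z_j$ with $\delta_j\to0$. Along a subsequence, $z_j\to h$ weakly in $W^{1,p}(D_{1/2})$ and strongly in $L^p$, and $h$ is admissible. We may also assume that $(1+|\nabla z_j|^p+|\nabla h|^p)\,dx$ converges weakly to a finite measure $\mathfrak m$.

Let $\phi\in C_c^\infty(D_{1/2})$. Choose $s<t<1/2$ with $\operatorname{supp}\phi\subset D_s$ and $\mathfrak m(\partial B_s)=0$. Test the almost minimality of $z_j$ with $\chi(h+\phi-z_j)$, where $\chi$ is a cutoff between $B_s$ and $B_t$. Since $R$ is convex and nonnegative, the limit gives
$$\int_{D_s}R(\nabla h)\le\int_{D_s}R(\nabla h+\nabla\phi)+C\,\mathfrak m(\overline{B_t}\setminus B_s).$$
Letting $t\downarrow s$ shows that $h\in\mathcal H$. This proves (2.12).

Now let $\sigma\le1$ be so small that every $A$ with $0<|A|\le\sigma$ is elliptic. We choose four constants in order.

* By (D2), there is $0<\gamma\le4^{-n-1}\sigma$ such that $h\in\mathcal H$ and $\|h\|_1\le2\gamma|D_1|$ imply $|\nabla h|\le\sigma/4$ on $\overline{D_{1/4}}$.
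* By Step 4 and a finite covering of $\{\gamma/2\le|A|\le\sigma/4\}$, there is $0<\delta_1\le\gamma/2$ with the following property. For $A$ in this set and any $\delta_1$-cell, $E(A,D_r)\le\delta_1$ implies $E(0,D_\rho)\le\sigma$ for all $\rho\le r$.
* By (D2), there is $0<\tau_1\le1/4$ such that on $D_{\tau_1}$ every $h\in\mathcal H$ is within $\delta_1\tau_1/2$ of its first order Taylor polynomial at $0$. This polynomial is admissible.
* By (2.12), there is $0<\delta\le\delta_1$ for which the distance in (2.12) is less than $\frac12\delta_1\tau_1|D_{\tau_1}|$.

Suppose that $E(0,D_r)\le\gamma$ on a $\delta$-cell, and take $h\in\mathcal H$ within that distance of $z$. Then $|\nabla h|\le\sigma/4$ on $\overline{D_{1/4}}$. We obtain $E(0,D_\rho)\le\sigma$ for $\tau_1r\le\rho\le r$. For $\rho\ge r/4$ this follows from the choice of $\gamma$, and for smaller $\rho$ from comparison with $h$.

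Moreover $E(A,D_{\tau_1r})\le\delta_1$ for $A=\nabla h(0)$. If $|A|\ge\gamma/2$, the choice of $\delta_1$ takes care of all smaller radii. Otherwise $E(0,D_{\tau_1r})\le\gamma$, and we repeat the argument on $D_{\tau_1r}$. This proves (2.11) for $A_*=0$.

**6. Descent to the scale $1/k$.** Extend $w_k$ by zero and put
$$e(y,r)=r^{-n-1}\int_{B_r(y)}|w_k| .$$
We claim that for all $\delta,\gamma>0$ there is $r_0>0$ such that
$$e(y,\delta/k)\le\gamma\quad\text{for all }y\in B_{r_0}(x_0)\text{ and all large }k .\tag{2.13}$$

Let $R$ and $Y$ be the function and the gauge associated with $A_0$ in Step 2, and let $\eta>0$. If $r_0$ is small and $k$ is large, then (2.5), (1.3) and the continuity of $\nabla u_0$ give
$$\big|Q_k\big(x,T_k(x,v),\nabla u_0(x)+\zeta\big)-W(A_0+\zeta)\big|\le\eta\,(1+Y(\zeta))$$
for $x\in\Omega\cap B_{2r_0}(x_0)$ and all $v,\zeta$.

For $r\le r_0$ put $z(x)=w_k(y+rx)/r$, and compare $u_k$ with $u_k-\chi((\cdot-y)/r)\,w_k$. The term $F$ changes pointwise by at most $Ct_k^\alpha$. The penalty decreases by at least $kr\chi|z|-1/k$. The affine function $W(A_0+\zeta)-R(\zeta)$ contributes equally to both energies. For small $\eta$ and large $k$, Lemma 1.1 therefore applies with $\mu=kr$ and $\beta=C\eta$. It yields
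$$e(y,r/2)\le\frac{C_2}{kr}\big(Y(e(y,r))+\eta\big),$$
where $C_2$ depends only on $n,N,R,Y$.

Since $Y(t)=o(t)$, we may decrease $\gamma$ and then choose $\eta$ so that $C_2(Y(\gamma)+\eta)\le\delta\gamma$. This fixes $r_0$. For $\delta/k\le r\le r_0$, the bound $e(y,r)\le\gamma$ now implies $e(y,r/2)\le\gamma$. Start from the radius $r=2^j\delta/k$ in $(r_0/2,r_0]$. There $e(y,r)\le\gamma$ for large $k$, by (2.3). After $j$ steps we reach (2.13).

**7. Proof of (2.4).** By Steps 4 and 5, $A_0$ is stable. Given $\sigma>0$, let $\delta'$ correspond to $\sigma$ in (2.11). Let $\delta''\le\delta'$ correspond to $2^{-n}\delta'$, and put $r=\delta''/k$.

By (2.13) and the continuity of $\nabla u_0$, there is a neighborhood of $x_0$, independent of $k$, with the following property. For large $k$, every cell $D$ of radius $r$ or $r/2$ centered there is a $\delta''$-cell with $E(A_0,D)\le\delta''$. For half-balls we use that $x\mapsto A_0x$ is admissible, because $u_0$ vanishes on the flat boundary.

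Let $y\in\Omega$ lie in a smaller neighborhood. If $B_{r/2}(y)\subset\Omega$, then (2.11) applies to this ball. Otherwise $y_n<r/2$. We then apply (2.11) to the half-ball $D_r((y',0))$ and get
$$E\big(A_0,B_{y_n}(y)\big)\le2^nE\big(A_0,D_{2y_n}((y',0))\big)\le\delta',$$
so (2.11) applies to $B_{y_n}(y)$. In both cases $E(A_0,B_\rho(y))\le\sigma$ for all small $\rho$.

Sobolev maps are differentiable in the $L^1$ sense almost everywhere. Hence $|\nabla u_k(y)-A_0|\le C(n,N)\sigma$ for a.e. such $y$. Shrink the neighborhood so that $\nabla u_0$ is close to $A_0$ and $P$ is close to $I$, and return to the original coordinates. A finite covering of $\overline\Omega$ gives $\limsup_k\|\nabla w_k\|_\infty\le C\sigma$, with $C$ independent of $\sigma$. This proves (2.4).

**8. Proof of (i).** By (2.3) and (2.4), $\|w_k\|_\infty\le Ck^{-1/(n+1)}\le t_k$ for large $k$. Thus $T_k(x,u_k)=u_k$, and (2.8) gives $\Psi_k(u_k)\ge\Phi(u_k)$.

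The maps $w_k-\pi_{1/j}(w_k)$ have compact support. Mollifying them gives maps in $C_c^\infty(\Omega)$ that converge uniformly to $w_k$. Their gradients are bounded by $\|\nabla w_k\|_\infty$ and, along a subsequence, converge a.e. to $\nabla w_k$. The $C_0^1$ local minimality of $u_0$ and dominated convergence give $\Phi(u_k)\ge\Phi(u_0)$ for large $k$.

Fix such a $k$. If $\|w\|_\infty\le k^{-2}$, then
$$\Phi(u_0)\le\Psi_k(u_k)\le\Psi_k(u_0+w)\le\Phi(u_0+w)-\frac1k\int_\Omega\big(|\nabla u_0+\nabla w|-M_0\big)_+^p .$$
This is (2.1) with $\varepsilon=k^{-2}$, $\theta=1/k$ and $M=2M_0$.

**9. Proof of (ii) and (iii).** Keep these $\varepsilon,\theta,M$, and note that $\theta\le\nu$. Put $h=(|\nabla w|-M)_+$. Let $H(s)=1+s^q$ in case (ii), and $H(s)=\exp(bs^{n/(n-1)})$ with $b$ large in case (iii).

Let $0<t_0<t<\varepsilon$. On $\{|w|\le t\}$, the energy densities of $u_0+w$ and $u_0+\pi_t(w)$ agree a.e. On $\{|w|>t\}$ the first is at least $\nu h^p-CH(|w|)$. The second is at most $C+C(t/|w|)^ph^p$, because $|\nabla\pi_t(w)|\le(t/|w|)|\nabla w|$ there. Applying (i) to $\pi_t(w)$ gives
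$$\Phi(u_0+w)-\Phi(u_0)\ge\theta\int_\Omega h^p-C\int_{\{|w|>t\}}\Big(\frac t{|w|}\Big)^ph^p-C\int_{\{|w|>t_0\}}H(|w|).$$

Average over $t\in(t_0,\varepsilon)$ with respect to $dt/t$. The middle term becomes at most $C(\log(\varepsilon/t_0))^{-1}\int h^p$. Fix $t_0$ so that this is at most $\frac\theta4\int h^p$. By Lemma 1.3, the last term is also at most $\frac\theta4\int h^p$ once the relevant norm of $w$ is small. In case (ii) we use here that $q\le p+pm/n$. So (2.1) holds with $\theta/2$.

The last assertion of the theorem follows from the Sobolev embeddings, since $q\le p^*$ implies $m\le p^*$. □

## 3 Linear operators in divergence form

Let $N=1$ and consider
$$\Phi(u)=\frac12\int_\Omega\big(a(x)\nabla u\cdot\nabla u+c(x)u^2\big)-\int_\Omega F(x,u),\qquad F(x,u)=\int_0^uf(x,s)\,ds .$$
The matrix $a$ is symmetric and uniformly elliptic, and $c\in L^\infty$. The Carathéodory function $f$ satisfies $|f(x,s)|\le K(1+|s|^{q-1})$, where $q=2n/(n-2)$ if $n\ge3$, and $2\le q<\infty$ if $n=2$. The next theorem determines exactly which moduli of continuity can be allowed for $a$.

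**Theorem 3.1.** *Let $\omega$ be a modulus.*

*(a) If $\omega$ is Dini and $|a(x)-a(x')|\le C\omega(|x-x'|)$, then every $u_0\in C_0^1$ that is a $C_0^1$ local minimizer of $\Phi$ is an $H_0^1$ local minimizer.*

*(b) If $\omega$ is not Dini, this fails on $\Omega=B_1$ in every dimension $n\ge2$. There are a symmetric, uniformly elliptic $a$ with $|a(x)-a(x')|\le C\omega(|x-x'|)$, a function $c\in C(\overline{B_1})$ and $f=f(s)\in C_c^\infty(\mathbb R)$ such that $0$ is a local minimizer in $C_0^1$, but neither in $H_0^1$ nor in $L^\infty$.*

**Proof.** Part (a) follows from Theorem 2.1, since every slope is elliptic and $cu^2/2$ can be included in $F$. We prove (b).

**1.** We first construct a solution that is not Lipschitz, using the radial ansatz of [20]. For small $\kappa>0$ and $0<r\le1$ set
$$g(r)=\kappa\int_0^1s^{n-1}\omega(rs)\,ds,\qquad b=\frac{g^2-\kappa\omega}{n-1},\qquad v(r)=\exp\int_r^1\frac{g(s)}s\,ds .$$
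Then $rg'+ng=\kappa\omega$, and we may assume $g,|b|\le1/2$. Concavity gives $g\ge\kappa\omega/(n+1)$. Hence $v(r)\to\infty$ as $r\to0$, while $v\le r^{-1/2}$. From $rv'=-gv$ we find
$$r^2v''+(n+1)rv'=(g^2-rg'-ng)v=(n-1)bv .\tag{3.1}$$

Define
$$a(x)=I+b(|x|)\Big(I-\frac{x\otimes x}{|x|^2}\Big),\qquad a(0)=I .$$
The function $b$ has modulus $C\omega$ and tends to $0$ at $0$. By concavity, $\omega(|x|)\min\{1,|x-x'|/|x|\}\le\omega(|x-x'|)$. So $a$ has modulus $C\omega$. In polar coordinates,
$$\operatorname{div}(a\nabla u)=u_{rr}+\frac{n-1}ru_r+\frac{1+b}{r^2}\Delta_{S^{n-1}}u .$$

By (3.1), $U=x_1v(|x|)$ solves $\operatorname{div}(a\nabla U)=0$ away from $0$. Since $|\nabla U|\le2|x|^{-1/2}$, it is an $H^1$ weak solution in $B_1$. It is continuous. Its gradient is not essentially bounded near $0$, because $U(re_1)/r\to\infty$.

**2.** Let $\phi_1>0$ be the first Dirichlet eigenfunction of $-\Delta$ in $B_1$, with eigenvalue $\lambda_1$. It is radial, so $a\nabla\phi_1=\nabla\phi_1$. Let $\chi\in C_c^\infty(B_{1/2})$ be radial and equal to $1$ near $0$. For small $\epsilon>0$, the function $\phi=\phi_1+\epsilon\chi U$ is positive in $B_1$.

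Put $c=\operatorname{div}(a\nabla\phi)/\phi$. This function is continuous and equals $-\lambda_1$ outside $B_{1/2}$. The operator associated with $\mathcal Q(u)=\int a\nabla u\cdot\nabla u+cu^2$ has the positive eigenfunction $\phi$ with eigenvalue $0$. So $0$ is its first eigenvalue, and it is simple. Writing $u=t\phi+z$ with $z\perp\phi$ in $L^2$, we obtain
$$\mathcal Q(u)\ge c_0\big(\|\nabla z\|_2^2+\|z\|_2^2\big),\qquad c_0>0 .$$
If $\|\nabla u\|_\infty\le1$, then
$$\|\nabla z\|_2^2\ge\mu(t):=\int_{B_1}\big(|t||\nabla\phi|-1\big)_+^2 .$$
The function $\mu$ is nondecreasing in $|t|$. It is positive for $t\ne0$, because $\nabla\phi\notin L^\infty$.

**3.** Given $c_1>0$, choose a smooth even function $F$, nondecreasing on $[0,\infty)$ and constant on $[1,\infty)$, such that
$$0<F(2s)\le c_1\min\big\{s^2,\ \mu(s/\|\phi\|_\infty)\big\}\quad\text{for }s\ne0 .$$
For instance, take $F(s)=\sum_{j\ge0}\epsilon_j\zeta(2^j|s|)$, where $\zeta$ increases smoothly from $0$ to $1$ on $[1/2,1]$ and the $\epsilon_j>0$ decrease fast enough. Let $f=F'$.

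If $c_1$ is small and $\|\nabla u\|_\infty\le1$, then
$$\int F(u)\le|B_1|F(2t\|\phi\|_\infty)+\int F(2z)\le c_1\big(|B_1|\mu(t)+\|z\|_2^2\big)\le\tfrac12\mathcal Q(u).$$
So $0$ is a $C_0^1$ local minimizer. On the other hand, $\phi\in H_0^1\cap L^\infty$ and $\Phi(t\phi)=-\int F(t\phi)<0$ for every $t\ne0$. □

## 4 The $\Delta_p$ system

Let $N\ge1$ and $1<p\le\bar p<\infty$. Let $a(x,v)$ be a continuous, symmetric, uniformly positive definite $n\times n$ matrix, and let $d(x,v)\ge0$ be continuous. For a matrix $\xi$ with columns $\xi_i$, write $|\xi|_a^2=\sum a^{ij}\xi_i\cdot\xi_j$. Consider
$$\widetilde\Phi(u)=\int_\Omega\Big[\frac1p|\nabla u|_{a(x,u)}^p+d(x,u)\,|\nabla u|_{a(x,u)}^{\bar p}-F(x,u)\Big].$$
The choice $a=I$, $d=0$ gives the $p$-Laplacian. No upper bound on $\bar p$ is imposed.

**Theorem 4.1.** *Let $u_0\in C_0^1$ be a $C_0^1$ local minimizer of $\widetilde\Phi$. Assume that on $\mathcal T$ the coefficients $a,d$ are uniformly Dini continuous in $x$ and Hölder continuous in $v$, and that $F$ is as in (H1). Then conclusion (i) of Theorem 2.1 holds for $\widetilde\Phi$. Conclusion (ii) holds if $F\le L(1+|v|^q)$ with $q\ge p$. Conclusion (iii) holds if $p=n$ and $F\le L\exp(L|v|^{n/(n-1)})$.*

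**Proof. 1.** Take $\ell>1+\max_{(x,v)\in\mathcal T}|\nabla u_0(x)|_{a(x,v)}$. Define $\psi$ by
$$\psi(0)=\psi'(0)=0,\qquad\psi''(t)=\bar p(\bar p-1)\,t^{p-2}\min\{t,\ell\}^{\bar p-p}.$$
Then $\psi(t)\le t^{\bar p}$, with equality for $t\le\ell$. Let $G=\frac1p|\xi|_a^p+d\,\psi(|\xi|_a)$. The corresponding functional $\Phi$ satisfies $\Phi\le\widetilde\Phi$, with equality in a $C_0^1$ neighborhood of $u_0$. So it is enough to check the hypotheses of Theorem 2.1 for $G$.

**2.** Condition (H1) follows from $0\le\psi'\le Ct^{p-1}$. The integrand is convex in $\xi$, and (E1) holds at every $A\ne0$. A frozen integrand has the form $W(\xi)=Y(|\xi P|)$, where $P=a^{1/2}$ and $Y=t^p/p+d\psi$. For $A\ne0$,
$$W(A+\zeta)-W(A)-W'(A)\cdot\zeta\ge c(|A|+|\zeta|)^{p-2}|\zeta|^2\ge c_AV(\zeta).$$
This gives (E2), and hence (D1).

**3.** We have $Y'(t)\simeq tY''(t)\simeq t^{p-1}$ and
$$|Y''(t+s)-Y''(t)|\le CY''(t)\,|s|/t\quad\text{for }|s|<t/2 .$$
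Under these conditions, Diening, Stroffolini and Verde [11] prove that vector-valued minimizers of $\int Y(|\nabla h|)$ satisfy interior $C^{1,\beta}$ estimates, with gradient bounds controlled by the energy.

A linear change of variables reduces $W$ to this integrand. Near the flat boundary, the odd reflection of an admissible minimizer in the new variables is a weak solution of the same system. By convexity it is a minimizer, so the interior estimates apply to it. The Arzelà–Ascoli theorem gives (D2). Thus (H2) holds. □

**Remark 4.1.** For $N=1$ no radial structure is needed in (D2). Suppose that $W$ is $C^1$, is $C^2$ away from $0$, and satisfies $W''(\xi)\simeq\frac{Y'(|\xi|)}{|\xi|}I$, where the gauge $Y$ is $C^2$ on $(0,\infty)$ and $tY''\simeq Y'$. Then (D2) follows from the interior and boundary $C^{1,\beta}$ estimates in [4, Theorems 1.1 and 1.2].

## 5 Appendix

**Proof of Lemma 1.1.** Put $f(s)=\int_{B_s}[Y(\nabla z)+\mu|z|]$. Let $1/2\le s<s'\le1$, $t=(s+s')/2$ and $d=t-s$. Choose $\chi$ with $\chi=1$ on $B_s$ and $|\nabla\chi|\le2/d$. The function
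$$R(\nabla(\chi z))+R(\nabla z-\nabla(\chi z))-R(\nabla z)$$
vanishes on $B_s$ and is bounded by $C[Y(\nabla z)+Y(z/d)]$. By (1.2) and the hypothesis, for $\eta_0\le1$,
$$K^{-1}f(s)\le C_1\big(f(s')-f(s)\big)+C_1\eta_0f(s')+C_1\int_{B_t}Y(z/d)+\beta .$$

Let $z_\kappa$ be the mollification of $z$ at radius $\kappa d$, where $0<\kappa<1$. Convexity and Jensen's inequality give
$$\int_{B_t}Y\big((z-z_\kappa)/d\big)\le\kappa\int_{B_{s'}}Y(\nabla z).$$
Also $|z_\kappa|\le C(\kappa d)^{-n}\|z\|_1$ on $B_t$. Since $Y$ is doubling, there is an exponent $\ell$ such that
$$\int_{B_t}Y(z/d)\le C\kappa f(s')+C_\kappa d^{-\ell}Y(\|z\|_1).$$

Move $C_1f(s)$ to the left, and take $\eta_0$ and $\kappa$ small. For some $\vartheta<1$ we obtain
$$f(s)\le\vartheta f(s')+C(s'-s)^{-\ell}Y(\|z\|_1)+C\beta .$$
The standard iteration lemma [17, Lemma 6.1] removes the first term on the right and gives the result. □

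**Proof of Lemma 1.2. 1.** By (1.2), $R(0)=0$ and $R'(0)=0$. Using $t\phi$ in (1.2) and letting $t\to0$ shows that $\mathcal A=R''(0)$ satisfies the strict Legendre–Hadamard condition.

Consider $(\eta_j,\eta_j\lambda_j^2)$-minimizers $z_j$ with $\langle|z_j|\rangle_{D_1}\le\lambda_j\le\eta_j\to0$, and put $y_j=z_j/\lambda_j$. Lemma 1.1 gives $\int_{D_{1/2}}V(\nabla z_j)\le C\lambda_j^2$. For $0<\kappa\le1$ let $S_j=\{x\in D_{1/2}:|\nabla z_j|>\kappa\}$. Then
$$\int_{S_j}(1+|\nabla z_j|)^p\le C_\kappa\lambda_j^2,\qquad\int_{D_{1/2}\setminus S_j}|\nabla y_j|^2\le C .\tag{5.1}$$
In particular $\int_{S_j}(1+|\nabla y_j|)\to0$. Along a subsequence, $y_j\to y$ in $L^1(D_{1/2})$ and $\nabla y_j\rightharpoonup\nabla y$ in $L^1$. The limit is admissible, and $\|y\|_{W^{1,2}(D_{1/2})}\le C_0$ with $C_0$ independent of the sequence.

**2.** Test the almost minimality of $z_j$ with $\lambda_j\psi$, where $\psi\in C_c^\infty(D_{1/2})$. This gives
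$$\liminf_j\ \lambda_j^{-2}\int_{D_{1/2}}\big[R(\nabla z_j+\lambda_j\nabla\psi)-R(\nabla z_j)\big]\ge0 .$$
By (1.3) and (5.1), the contribution of $S_j$ is $O(\lambda_j)$. On the complement we use Taylor's formula. Letting $j\to\infty$ and then $\kappa\to0$, we obtain
$$\int\mathcal A\nabla y\cdot\nabla\psi+\frac12\int\mathcal A\nabla\psi\cdot\nabla\psi\ge0 .$$
Replacing $\psi$ by $\pm t\psi$ with $t\to0$ gives $\operatorname{div}(\mathcal A\nabla y)=0$.

**3.** The interior and flat-boundary estimates for constant coefficient Legendre–Hadamard systems [17, Chapter 10] give $\|y\|_{C^2(\overline{D_{1/4}})}\le C_3$. Here $C_3$ is independent of the sequence. The first order Taylor polynomial $b$ of $y$ at $0$ is admissible, with $|\nabla b|\le C_3$ and $|y-b|\le C_3\tau^2$ on $D_\tau$.

Fix $\tau<1/4$ with $C_3\tau\le1/4$, and take $C=C_3$. Then $\lambda_jb$ satisfies the conclusion of the lemma for all large $j$ in the subsequence. Hence no sequence of counterexamples with $\eta_j\to0$ exists, and the lemma follows. □

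## References

[1] E. Acerbi and N. Fusco, Semicontinuity problems in the calculus of variations, Arch. Rational Mech. Anal. 86 (1984), 125–145.

[2] E. Acerbi and N. Fusco, Local regularity for minimizers of non convex integrals, Ann. Scuola Norm. Sup. Pisa 16 (1989), 603–636.

[3] E. Acerbi, N. Fusco and M. Morini, Minimality via second variation for a nonlocal isoperimetric problem, Comm. Math. Phys. 322 (2013), 515–557.

[4] C. A. Antonini, Local and global $C^{1,\beta}$-regularity for uniformly elliptic quasilinear equations of $p$-Laplace and Orlicz-Laplace type, arXiv:2601.07140.

[5] H. Brezis and L. Nirenberg, $H^1$ versus $C^1$ local minimizers, C. R. Acad. Sci. Paris Sér. I 317 (1993), 465–472.

[6] F. Brock, L. Iturriaga and P. Ubilla, A multiplicity result for the $p$-Laplacian involving a parameter, Ann. Henri Poincaré 9 (2008), 1371–1386.

[7] J. Campos Cordero, Boundary regularity and sufficient conditions for strong local minimizers, arXiv:1605.01614.

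[8] J. Campos Cordero and K. Koumatos, Necessary and sufficient conditions for the strong local minimality of $C^1$ extremals on a class of non-smooth domains, arXiv:1603.07626.

[9] M. Cicalese and G. P. Leonardi, A selection principle for the sharp quantitative isoperimetric inequality, Arch. Ration. Mech. Anal. 206 (2012), 617–643.

[10] B. Dacorogna, Direct Methods in the Calculus of Variations, 2nd ed., Springer, 2008.

[11] L. Diening, B. Stroffolini and A. Verde, Everywhere regularity of functionals with $\varphi$-growth, Manuscripta Math. 129 (2009), 449–481.

[12] F. Duzaar and G. Mingione, Regularity for degenerate elliptic problems via $p$-harmonic approximation, Ann. Inst. H. Poincaré Anal. Non Linéaire 21 (2004), 735–766.

[13] L. C. Evans, Quasiconvexity and partial regularity in the calculus of variations, Arch. Rational Mech. Anal. 95 (1986), 227–252.

[14] J. García Azorero, I. Peral Alonso and J. J. Manfredi, Sobolev versus Hölder local minimizers and global multiplicity for some quasilinear elliptic equations, Commun. Contemp. Math. 2 (2000), 385–404.

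[15] L. Gasiński and N. S. Papageorgiou, Multiple solutions for nonlinear coercive problems with a nonhomogeneous differential operator and a nonsmooth potential, Set-Valued Var. Anal. 20 (2012), 417–443.

[16] J. Giacomoni, S. Prashanth and K. Sreenadh, $W^{1,N}$ versus $C^1$ local minimizers for elliptic functionals with critical growth in $\mathbb R^N$, C. R. Math. Acad. Sci. Paris 347 (2009), 255–260.

[17] E. Giusti, Direct Methods in the Calculus of Variations, World Scientific, 2003.

[18] Y. Grabovsky and T. Mengesha, Sufficient conditions for strong local minima: the case of $C^1$ extremals, Trans. Amer. Math. Soc. 361 (2009), 1495–1541.

[19] L. I. Hedberg, On certain convolution inequalities, Proc. Amer. Math. Soc. 36 (1972), 505–510.

[20] T. Jin, V. Maz'ya and J. Van Schaftingen, Pathological solutions to elliptic problems in divergence form with continuous coefficients, C. R. Math. Acad. Sci. Paris 347 (2009), 773–778.

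[21] J. Kristensen and A. Taheri, Partial regularity of strong local minimizers in the multi-dimensional calculus of variations, Arch. Ration. Mech. Anal. 170 (2003), 63–89.

[22] Y. Li and B. Xuan, Two functionals for which $C_0^1$ minimizers are also $W_0^{1,p}$ minimizers, Electron. J. Differential Equations 2002, No. 09, 1–18.

[23] V. Šverák and X. Yan, Non-Lipschitz minimizers of smooth uniformly convex functionals, Proc. Natl. Acad. Sci. USA 99 (2002), 15269–15276.

[24] A. Taheri, Strong versus weak local minimizers for the perturbed Dirichlet functional, Calc. Var. Partial Differential Equations 15 (2002), 215–235.
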